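# Sequential Trading of Indivisible Resources Using Diophantine Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two greedily rational agents trade whole units of $n$ resources, and the offering agent sees only whether each offer is accepted. We ask how many rejections are needed to certify that an allocation is weakly Pareto optimal. For smooth, strongly concave utilities, we determine this number at every interior allocation, up to constants that depend only on $n$ and the condition number. It is governed by the rational approximations of the offering agent's own gradient direction. With two resources, it is a truncated sum of the continued-fraction coefficients of that agent's marginal rate of substitution. With $M$ units of each resource and normalized gradients of size $O(M)$, it is $\Theta(\log^2M)$ on average and $\Theta(M^{(n-1)/2})$ in the worst case. When the resource constraints are slack, we give an algorithm whose entire negotiation costs a constant times the certificate for its final allocation, plus a logarithmic term.

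## I. Introduction

An agent that negotiates without knowing its partner's preferences must decide what to offer and when to stop. If the partner only accepts or rejects, the evidence for stopping is a list of rejected offers. Murthy, Karabag, and Topcu [1] study this problem for divisible resources. Their algorithm, ST-CR, turns rejections into constraints on the responding agent's gradient. After $O(n^2\log(1/\theta))$ consecutive rejections, either the agents' gradients are within angle $\theta$ or the responding agent's gradient is small, at a scale set by the offer size.

Many resources come in whole units. The user study in [1] uses integer offers, obtained by rounding, but the guarantees in [1] concern real-valued offers. We ask what certification costs when offers must be integers.

In detail, the offering agent proposes integer trades that do not lower its utility. The responding agent accepts exactly those that do not lower its own, and accepted trades are carried out. Near the Pareto front, the mutually beneficial trades form a thin lens, nearly orthogonal to the offering agent's gradient. If that gradient is almost parallel to a short integer vector, the integer trades form widely separated layers parallel to the lens. The lens can then touch a layer at any one of many points, and each must be tried. We show that this effect, summed over all scales, accounts for the whole cost.

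Our contributions are as follows. (i) We give a formula, tight up to constants, for the number of rejections needed at each interior allocation. (ii) We propose Sequential Trading with Lattice Refinement (ST-LR), which conducts a whole negotiation within this bound, evaluated at its final allocation, plus a logarithmic term. (iii) We show that the worst-case number of offers is $\Theta(M^{(n-1)/2})$, including when resource constraints bind. The lower bound holds for randomized algorithms and for utilities of the form used in the user study of [1].

### A. Related Works

**Automated Negotiation.** Sandholm [2] and Endriss and Maudet [3] study the types and numbers of deals needed to reallocate indivisible items efficiently. We count offers made under unknown preferences, including rejected ones. Our model comes from [1]. Presenting offers in decreasing order of one's own benefit is the standard concession rule [4].

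**Comparison-Based Optimization.** Over continuous domains, smooth convex functions can be optimized with a number of comparisons that is polynomial in the dimension and polylogarithmic in the accuracy [5]–[8]. Over the integers in fixed dimension, logarithmically many comparisons in the size of the domain suffice [9]. These methods compare points of their choice. Here each comparison is with the current state and must be acceptable to the offering agent. We show that, over the integers, the worst-case cost then becomes polynomial in $M$.

**Certificates over the Integers.** Our certificates are analogous to the test sets of Graver [10] and Scarf [11], with a known constraint matrix replaced by an unknown curved constraint. When subgradients are visible, $2^n$ of them certify integer optimality [12]. For halfspaces on a grid, the worst-case number of labeled points in a certificate is $\Theta(\log^{n-2}M)$ [13]. We know of no earlier tight bounds for integer accept/reject trading.

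We borrow three ideas. Bárány and Larman [14] use lattice flatness to study thin caps of a large ball. Our lower bound uses a random perturbation in the spirit of the isolation lemma [15]. The upper bound in Theorem 3 adapts proximity scaling [16]. Our average-case result parallels the $\log^2$ law of Yao and Knuth [17] for sums of continued-fraction coefficients.

### B. Preliminaries and Notation

Fix $n\ge2$ and $\kappa>1$. The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide positive constants depending only on $n$ and $\kappa$. We write $\|\cdot\|$ for the Euclidean norm and $\hat a=a/\|a\|$. A *dyadic* number is one of $1,2,4,\dots$.

Let $\mathcal F$ be the class of $1$-strongly concave functions on $\mathbb R^n$ with $\kappa$-Lipschitz gradient. Write $f_x(T)=f(x+T)-f(x)$. For $f\in\mathcal F$ and $\lambda\in[0,1]$,

$$\nabla f(x)\cdot T-\tfrac\kappa2\|T\|^2\le f_x(T)\le\nabla f(x)\cdot T-\tfrac12\|T\|^2,\tag{1}$$

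$$f_x(\lambda T)\ge\lambda f_x(T)+\tfrac12\lambda(1-\lambda)\|T\|^2.\tag{2}$$

Consequently, whenever $f_x(T)\ge0$,

$$\tfrac12\|T\|^2\le\nabla f(x)\cdot T\le4\kappa f_x(T/2).\tag{3}$$

We use Khinchine's flatness theorem in the following form [18]. There is $\Gamma=\Gamma(n)\ge1$ such that, if a convex body $K=-K$ satisfies $\max_{T\in K}w\cdot T\ge1$ for every nonzero $w\in\mathbb Z^n$, then $\mathbb Z^n+\Gamma K=\mathbb R^n$.

For $a\ne0$ and dyadic $Q$, define

$$\delta_a(Q)=\min\{\operatorname{dist}(w,\mathbb Ra):w\in\mathbb Z^n,\ 0<\|w\|_\infty\le Q\}.$$

Dirichlet's theorem gives $\delta_a(Q)\lesssim Q^{-1/(n-1)}$ [19].

## II. Sequential Trading Problem with Indivisible Resources

There are $M\ge2$ units in each of $n$ categories. The state $x\in X=\{0,\dots,M\}^n$ is the offering agent's bundle, and the responding agent holds the rest. Their utilities, both written as functions of $x$, are $u$ and $v$, respectively.

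As in Theorems 2 and 3 of [1], the utilities are $\mu$-strongly concave and $\beta$-smooth. Rescaling a utility changes no decision, so we assume $u,v\in\mathcal F$ with $\kappa\ge\beta/\mu$. Let $L$ be the maximum of $\|\nabla u\|$ on $[0,M]^n$. Strong concavity gives $L\ge M/2$.

A nonzero trade $T$ is *admissible* at $x$ if $x+T\in X$ and $u_x(T)\ge0$. Only admissible trades may be offered. An offer is accepted exactly when $v_x(T)\ge0$, and the state then becomes $x+T$.

*a) Weak Pareto Optimality:* A state is $\epsilon$-weakly Pareto optimal if no state in $X$ is better by more than $\epsilon$ for both agents. We omit $\epsilon$ when it is zero. Our algorithms reach a slightly stronger property. A state $x$ is *stable* if no $y\in X$ has $u(y)>u(x)$ and $v(y)\ge v(x)$.

*b) Certificates:* A set of admissible trades is a *certificate* at $x$ if $x$ is weakly Pareto optimal for every $v\in\mathcal F$ that rejects them all. Let $\operatorname{rej}(x)$ be the smallest size of a certificate. Any always-correct algorithm that starts at $x$ and receives only rejections must make at least $\operatorname{rej}(x)$ offers.

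**Problem definition.** The offering agent knows $u$, $M$, $\kappa$, and the initial state $x_0$, but not $v$. Determine $\operatorname{rej}(x)$, and reach a weakly Pareto-optimal state with few offers.

## III. Sequential Trading with Lattice Refinement

The *lens* at $x$ is the convex set

$$\Lambda(x)=\{T\in\mathbb R^n:u_x(T)\ge0,\ v_x(T)\ge0\}.$$

The sets $x+\Lambda(x)$ shrink as trades are accepted. With $a=\nabla u(x)$, ST-LR encloses the lens in

$$K_x(t,\Delta)=\{T:\|T\|\le t,\ |a\cdot T|\le\Delta\}.$$

Each iteration halves the width $t$ or the depth $\Delta$.

**Preliminaries on Lattice Resolution.** Set

$$\sigma=2^{-17}/\kappa,\qquad D=16\kappa/\sigma^2,\qquad t_0=2D\Gamma.$$

A *scale* is a dyadic multiple of $t_0$. For a scale $t$, let $Q(x,t)$ be the least dyadic $Q$ with $\delta_a(Q)\le t_0/t$, and put

$$H(x,t)=\max\left\{\frac{t_0\|a\|}{Q(x,t)},\ \sigma t^2\right\}.$$

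At depths of at least $H$, real trades can be rounded accurately to integer trades (Lemma 4). We call $t$ *resonant* at $x$ if the first term attains the maximum.

To *sweep* a finite set of integer trades, offer its feasible members with $u_x(T)>0$ in decreasing order of $u_x(T)$, stopping at the first acceptance. If a sweep starts at $x$ and ends at $y$, then no feasible member $T$ satisfies

$$u(x+T)>u(y)\quad\text{and}\quad v(x+T)\ge v(y),\tag{4}$$

since such a trade would have been offered earlier and accepted.

**Stage 1: Coarse Offers (Line 4).** For $\Delta\ge H(x,t)$ and $K=K_x(t,\Delta)$, let the *net* $\mathcal N(x,t,\Delta)$ be a maximal subset of $\mathbb Z^n\cap2K$ in which no two distinct points differ by an element of $K/D$. After a sweep of this net, the lens is narrower or shallower. The offering agent does not yet know which.

**Stage 2: Probing the Width (Lines 5–6).** Put $\Delta_1=H(x,t)+\kappa t^2$ and $\Delta_2=\max\{\Delta_1,\|a\|t\}$. The *probes* $\mathcal P(x,t)$ are the members of $\mathcal N(x,t,\Delta_1)\cup\mathcal N(x,t,\Delta_2)$ of length at least $t/64$. An accepted probe shows that the lens was still wide, so its depth must have decreased.

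**Stage 3: Searching Thin Layers (Line 7).** If no probe is accepted, the lens is narrow or too thin for rounding. To cover the second case, ST-LR sweeps $\mathcal S(x,t)$. This set is $\mathbb Z^n\cap K_x(t,H(x,t))$ if $t$ is resonant, and is empty otherwise.

**Algorithm 1: ST-LR.** Here $x$ always denotes the current state. The algorithm stops at once if $\nabla u(x)=0$.

```
1  t ← least scale ≥ 2‖∇u(x)‖;  Δ ← 2κ‖∇u(x)‖²
2  while t ≥ t₀:
3      if Δ ≥ H(x,t):
4          sweep the net N(x,t,Δ)
5          sweep the probes P(x,t)
6          if a probe was accepted: Δ ← Δ/2; continue
7      sweep S(x,t);  t ← t/2
8  sweep all integer trades of length at most t₀
```

**Remark 1 (Strong Concavity).** Some curvature assumption is necessary. For $z\in\mathbb Z^n\setminus\{0\}$ and small $\gamma>0$, the benefit function $\gamma z\cdot T-\operatorname{dist}(T,\mathbb Rz)^2$ is smooth and concave. It accepts only feasible trades on the ray through $z$. If such responders were allowed, every direction that benefits the offering agent would need its own offer.

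### A. Theoretical Guarantees of ST-LR

We first determine the cost of certification and then the cost of a whole negotiation.

Consider an integer vector $w$ of length about $Q$ that attains $\delta_a(Q)$. The layers on which $w\cdot T$ is constant are about $1/Q$ apart. Tilt makes the offering agent's indifference surface cross a layer after a distance of about $1/\delta_a(Q)$. Curvature does so after a distance of about $\sqrt{\|a\|/Q}$. Each layer has about $1/Q$ integer points per unit area. This motivates the definitions

$$\eta_a(Q)=\delta_a(Q)+\sqrt{\frac Q{\|a\|}},\qquad \nu_a(Q)=\frac1{Q\,\eta_a(Q)^{n-1}},\qquad N(a)=\sum_{Q\text{ dyadic}}\nu_a(Q),$$

with $N(0)=0$. Call $x$ *interior* if the ball of radius $4t_0(1+\sqrt{\|\nabla u(x)\|})$ about $x$ lies in $[0,M]^n$. When $L=O(M)$, the fraction of states that are interior tends to one as $M$ grows.

**Theorem 1 (Cost of Certification).** *For every $u\in\mathcal F$ and every interior state $x$,*

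$$1+\operatorname{rej}(x)\asymp1+N(\nabla u(x)).$$

*The lower bound holds even if $v$ is known to be quadratic.*

**Corollary 1.1 (Two Categories).** *Let $n=2$, let $x$ be interior, and let $a=\nabla u(x)\ne0$. Write $\min_i|a_i|/\max_i|a_i|=[0;c_1,c_2,\dots]$ as a continued fraction, with convergent denominators $q_0=1,q_1,\dots$. Then*

$$1+\operatorname{rej}(x)\asymp1+\sum_{k\ge0}\min\left\{c_{k+1},\sqrt{\|a\|/q_k^3}\right\}.$$

*If the expansion ends at $c_k$, the sum ends at $k$, with $c_{k+1}=\infty$.*

**Corollary 1.2 (Range and Average).** *At every interior state, with $a=\nabla u(x)$,*

$$\log(2+\|a\|)\lesssim1+\operatorname{rej}(x)\lesssim1+\|a\|^{(n-1)/2}.$$

*The upper bound is attained when $a$ is parallel to a vector in $\{-1,0,1\}^n$. If $L\le\ell M$ and $M$ is large, the average of $\operatorname{rej}(x)$ over interior states is $\Theta(\log^2M)$, with constants depending only on $n,\kappa,\ell$.*

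The next theorem shows that reaching an allocation is essentially no more expensive than certifying it after starting there. We say that the resource constraints are *slack* if every $y\in\mathbb Z^n$ with $u(y)\ge u(x_0)$ and $v(y)\ge v(x_0)$ lies in $X$.

**Theorem 2 (Cost of Negotiation).** *If the resource constraints are slack, ST-LR stops at a stable state $x^*$ after*

$$O\big(\log(2+L)+N(\nabla u(x^*))\big)$$

*offers. In particular, if $x^*$ is interior and $\|\nabla u(x^*)\|\ge\sqrt L$, it makes $O(1+\operatorname{rej}(x^*))$ offers in total.*

Near the boundary, the rounding behind ST-LR can produce infeasible trades. Rounding along coordinate axes avoids this and still gives the optimal worst-case bound.

**Theorem 3 (Worst Case).**

1. *For all $u,v\in\mathcal F$ and $x_0\in X$, a deterministic algorithm reaches a stable state with $O(L^{(n-1)/2})$ offers, of which at most $\lceil\log_2M\rceil$ are accepted.*
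2. *Let $M$ be large and even, and let $0\le\epsilon\le M/100$. Any algorithm that reaches an $\epsilon$-weakly Pareto-optimal state with probability at least $1/2$ needs a budget of $\Omega\big((M/(1+\epsilon))^{(n-1)/2}\big)$ offers. This holds even when each utility is $-\frac12\|x-b\|^2$ for some target $b\in[0,M]^n$, so that $L\le\sqrt nM$.*

## IV. Examples

With two categories, a marginal rate of substitution equal to the golden ratio has all $c_k=1$, and certification takes $\Theta(\log\|a\|)$ rejections. A one-for-one rate takes $\Theta(\sqrt{\|a\|})$. Simple exchange rates are therefore the expensive ones.

In the user study of [1], the computer agent starts at $(50,50,50)$. Its normalized initial gradient is $(16,16,16)$, $(-17,-17,-17)$, or a permutation of $(16,-17,-17)$. In the first two cases $\delta_a(1)=0$, and in the others $\delta_a(1)=\sqrt{2/834}<\|a\|^{-1/2}$. All five gradients thus lie in the regime where $N(a)$ has its largest order. Our constants are too large for this observation to predict offer counts at the size of that study.

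## V. Conclusion

With indivisible resources, the cost of certifying weak Pareto optimality is set by the arithmetic of the offering agent's own marginal rates. That agent can therefore estimate the cost before making any offer. The cost is polylogarithmic on average and polynomial at simple rational rates, and ST-LR matches it over a whole negotiation up to a logarithmic term.

These results count offers in fixed dimension, and we have not optimized the constants or the running time. When resource constraints bind, we determine only the worst case. The lower bounds assume that the offering agent never proposes a loss, whereas the discrete implementation in [1] tolerates small losses.

## References

[1] S. Murthy, M. O. Karabag, and U. Topcu. Sequential resource trading using comparison-based gradient estimation. arXiv:2408.11186.

[2] T. Sandholm. Contract types for satisficing task allocation: I. Theoretical results. *AAAI Spring Symposium*, 1998.

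[3] U. Endriss and N. Maudet. On the communication complexity of multilateral trading: Extended report. *Auton. Agents Multi-Agent Syst.*, 11, 2005.

[4] J. S. Rosenschein and G. Zlotkin. *Rules of Encounter*. MIT Press, 1994.

[5] M. O. Karabag, C. Neary, and U. Topcu. Smooth convex optimization using sub-zeroth-order oracles. *AAAI*, 2021.

[6] C. Zhang and T. Li. Comparisons are all you need for optimizing smooth functions. arXiv:2405.11454.

[7] K. Scheinberg and Z. Xiong. Function-free optimization via comparison oracles. arXiv:2604.26867.

[8] P. Richtárik and A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533.

[9] A. Yu. Chirkov, D. V. Gribanov, D. S. Malyshev, P. M. Pardalos, S. I. Veselov, and N. Yu. Zolotykh. On the complexity of quasiconvex integer minimization problem. *J. Global Optim.*, 73, 2019.

[10] J. E. Graver. On the foundations of linear and integer linear programming I. *Math. Program.*, 9, 1975.

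[11] H. E. Scarf. Neighborhood systems for production sets with indivisibilities. *Econometrica*, 54, 1986.

[12] A. Basu, M. Conforti, G. Cornuéjols, R. Weismantel, and S. Weltge. Optimality certificates for convex minimization and Helly numbers. arXiv:1610.08648.

[13] A. Yu. Chirkov and N. Yu. Zolotykh. On the number of irreducible points in polyhedra. arXiv:1306.4289.

[14] I. Bárány and D. G. Larman. The convex hull of the integer points in a large ball. *Math. Ann.*, 312, 1998.

[15] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

[16] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM*, 37, 1990.

[17] A. C. Yao and D. E. Knuth. Analysis of the subtractive algorithm for greatest common divisors. *Proc. Natl. Acad. Sci. USA*, 72, 1975.

[18] R. Kannan and L. Lovász. Covering minima and lattice-point-free convex bodies. *Ann. of Math.*, 128, 1988.

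[19] W. M. Schmidt. *Diophantine Approximation*. Springer, 1980.

## Appendix

### A. Lemmas on Nets and Probes

In Lemmas 4 and 5, $a=\nabla u(x)\neq0$, $t$ is a scale, $Q=Q(x,t)$, and $H=H(x,t)$.

**Lemma 4 (Rounding).** *Let $\Delta\ge H$. Then $|\mathcal N(x,t,\Delta)|\lesssim1$. For every $v\in\mathcal F$ and $z\in K_x(t,\Delta)$, some $p\in\mathcal N(x,t,\Delta)$ satisfies*

$$\|p-z\|\le\sigma t,\qquad u_x(p)\ge u_x(z)-\sigma\Delta,\qquad v_x(p)\ge v_x(z)-\sigma t^2.$$

*Moreover, $|\mathcal S(x,t)|\lesssim t^{n-1}/Q$.*

*Proof.* Put $K=K_x(t,\Delta)$ and $K'=K/D$. The body $K'/\Gamma$ contains

$$\{T:\|T\|\le2t/t_0,\ |\hat a\cdot T|\le2/Q\}.$$

Let $w$ be a nonzero integer vector. If $\operatorname{dist}(w,\mathbb Ra)>t_0/t$, some $T\perp a$ in this body has $w\cdot T\ge1$. Otherwise $\|w\|>Q/2$, and such a $T$ lies in the ball of radius $2/Q$, which the body contains. Flatness gives $\mathbb Z^n+K'=\mathbb R^n$.

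The translates of $K'/2$ by net points are disjoint and lie in $2K+K'/2$. Hence the net has at most $(4D+1)^n$ points.

Let $b=\nabla v(x+z)$, and let $k$ maximize $b\cdot k$ over $K'$. There is an integer point in $z+2k+K'\subseteq2K$, and therefore a net point $p\in z+2k+2K'$. The error $\xi=p-z$ lies in $4K'$ and satisfies $b\cdot\xi\ge0$. Thus $\|\xi\|\le4t/D\le\sigma t$. By (1), the loss in $v$ is at most $8\kappa t^2/D^2\le\sigma t^2$. Since $t^2\le\Delta/\sigma$, the loss in $u$ is at most

$$|a\cdot\xi|+\kappa\|z\|\|\xi\|+\frac\kappa2\|\xi\|^2\le\frac{4\Delta+12\kappa t^2}D\le\sigma\Delta.$$

Finally, suppose $t$ is resonant and take $\Delta=H$. The body $K$ contains a measurable fundamental domain of $\mathbb Z^n$, whose translates by $\mathbb Z^n\cap K$ are disjoint and lie in $2K$. Hence $|\mathcal S|\le\operatorname{vol}(2K)\lesssim t^{n-1}H/\|a\|\lesssim t^{n-1}/Q$. ∎

**Lemma 5 (Probing).** *Suppose $z_1,z_2\in\Lambda(x)$ have length at most $t$, with $\|z_1\|>t/4$ and $a\cdot z_2>H$. Then some $p\in\mathcal P(x,t)$ has $u_x(p)>0$ and $v_x(p)>0$.*

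*Proof.* Let

$$z=\tfrac12z_1+\tfrac1{16}z_2=\tfrac78\left(\tfrac47z_1\right)+\tfrac18\left(\tfrac12z_2\right).$$

Concavity, (2), and (3) give

$$\frac t{16}\le\|z\|\le\frac{9t}{16},\qquad v_x(z)\ge\frac{t^2}{150},\qquad u_x(z)\ge\frac{t^2}{150}+\frac H{32\kappa}\ge\frac{\Delta_1}{150\kappa}.$$

Put $\gamma=1/(32\kappa)$. Choose a point $z'$ and an index $i$ by the first applicable case.

- *Case 1:* If $a\cdot z\le\Delta_1$, take $z'=z$ and $i=1$.
- *Case 2:* If $\hat a\cdot z\ge\gamma t$, take $z'=z$ and $i=2$.
- *Case 3:* If $\nabla v(x+z)\cdot a\ge0$, take $z'=z+\gamma t\hat a$ and $i=2$.
- *Case 4:* Otherwise, move from $z$ along $-\hat a$ until $a\cdot z'=\Delta_1$, and take $i=1$.

In all cases, $\|z'-z\|\le\gamma t$ and $\nabla v(x+z)\cdot(z'-z)\ge0$. Hence $t/32\le\|z'\|\le t$ and $v_x(z')\ge t^2/200$.

In Cases 2–4, we have $\Delta_2=\|a\|t$ and $a\cdot z'\ge\max\{\kappa t^2,\gamma\Delta_i\}$, so (1) gives $u_x(z')\ge\gamma\Delta_i/2$. In every case, therefore, $z'\in K_x(t,\Delta_i)$ and $u_x(z')\ge\Delta_i/(150\kappa)$. Lemma 4 rounds $z'$ to a net point of length at least $t/64$ at which both benefits are positive. ∎

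**Lemma 6 (Summing over Scales).** *Let $x^*$ be a state. For each $t$ in a finite set of scales, let $x_t$ be a state with $\|x_t-x^*\|\le t$ and nonzero gradient. Then $\sum_t|\mathcal S(x_t,t)|\lesssim1+N(\nabla u(x^*))$.*

*Proof.* Put $a^*=\nabla u(x^*)$. Scales below any fixed constant contribute $O(1)$. Consider a larger resonant scale $t$, with $a=\nabla u(x_t)$ and $Q=Q(x_t,t)$.

Resonance gives $\|a\|\gtrsim Qt^2$, while $\|a-a^*\|\le\kappa t$. Therefore $\|a^*\|\gtrsim Qt^2$ and $\|\hat a-\hat a^*\|\lesssim1/(Qt)$. It follows that

$$\delta_{a^*}(Q)\le\delta_a(Q)+\sqrt nQ\,\|\hat a-\hat a^*\|\lesssim1/t,$$

and so $t\lesssim1/\eta_{a^*}(Q)$. By Lemma 4 and a geometric sum, all scales that share a value of $Q$ contribute $O(\nu_{a^*}(Q))$ together. Summing over $Q$ proves the lemma. ∎

### B. Proof of Theorem 1

Put $a=\nabla u(x)$. If $a=0$, then $x$ maximizes $u$ and $\operatorname{rej}(x)=0$. Assume $a\neq0$.

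**Upper bound.** Let $t^*$ be the least scale with $\sigma(t^*)^2>t_0\|a\|$. It is not resonant. Collect all integer trades of length at most $t_0$, together with $\mathcal P(x,t)$ and $\mathcal S(x,t)$ for all scales $t\le t^*$. Keep those with $u_x(T)>0$. They have length at most $2t^*\le4t_0(1+\sqrt{\|a\|})$, so they are feasible.

Suppose an integer trade $T$ strictly benefits both agents. If $\|T\|\le t_0$, it is in the collection. If $t_0<\|T\|\le t^*$, let $z=T$. Otherwise, let $z=t^*T/\|T\|$. In the last two cases $z\in\Lambda(x)$, and $t/2<\|z\|\le t$ for some scale $t\le t^*$.

If $a\cdot z>H(x,t)$, Lemma 5 with $z_1=z_2=z$ gives an accepted probe. Otherwise (3) gives $H(x,t)>t^2/8$, so $t$ is resonant. Then $t\neq t^*$ and $T=z\in\mathcal S(x,t)$. The collection is therefore a certificate.

By Lemmas 4 and 6, its size is $O(\log(2+\|a\|)+N(a))$. Dirichlet's theorem gives $\nu_a(Q)\gtrsim1$ for every dyadic $Q\le\|a\|^{(n-1)/(n+1)}$. Hence

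$$\log(2+\|a\|)\lesssim1+N(a),\tag{5}$$

which completes the upper bound.

**Lower bound.** We omit the subscript $a$ on $\delta$, $\eta$, and $\nu$.

*Step 1: Selecting terms.* Fix an integer $m$ with $2^{(m-1)/(n-1)}\ge1+40\kappa n\Gamma$. For dyadic $Q$, put

$$t=1/\eta(Q),\qquad s=t/(10\kappa n),\qquad Q'=2^{-m}Q.$$

Thus $\delta(Q)\le1/t$ and $Qt^2\le\|a\|$. Call $Q$ *good* if (a) $s\ge2^{m+3}\Gamma$, and (b) either $Q'<1$ or $\nu(Q')\le2\nu(Q)$.

The terms that violate (a) sum to $O(1)$. Those that violate (b) sum to at most $N(a)/2$. Therefore

$$\sum_{Q\text{ good}}\nu(Q)\ge N(a)/2-O(1).\tag{6}$$

Fix a good $Q$. If $Q'\ge1$, condition (b) gives $\eta(Q')\ge2^{(m-1)/(n-1)}/t$. Since $\sqrt{Q'/\|a\|}\le1/t$, we obtain

$$\operatorname{dist}(w',\mathbb Ra)\ge4\Gamma/s\quad\text{for all }w'\in\mathbb Z^n\text{ with }0<\|w'\|_\infty\le Q'.\tag{7}$$

If $Q'<1$, (7) holds vacuously.

Choose a primitive vector $w$ attaining $\delta(Q)$, with $w\cdot a\ge0$. Write $w=(w\cdot\hat a)\hat a+\delta(Q)e$, where $e$ is a unit vector orthogonal to $a$. By (7), $\|w\|_\infty>Q'$. As $\delta(Q)\le1/2$, it follows that $w\cdot\hat a\asymp\|w\|\asymp Q$.

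*Step 2: A family of quadratics.* Let $\rho=\min\{\frac1{18},\frac{\kappa-1}{2(\kappa+1)}\}$. For $\omega\in\mathbb R^n$ with $\|\omega\|\le\rho$, define

$$g_\omega(T)=(e\cdot T)(s+\omega\cdot T)-\tfrac12\|T\|^2,\qquad \lambda_\omega=\sup_{T\in\mathbb Z^n,\ w\cdot T\ge1}\frac{g_\omega(T)}{w\cdot T}.$$

The Hessian of $-g_\omega$ has eigenvalues in $[1-2\rho,1+2\rho]$, and

$$g_\omega(T)\le s\,e\cdot T-\tfrac14\|T\|^2\le s^2.\tag{8}$$

We claim that $s^2\lesssim\lambda_\omega\le s^2$. The upper bound follows from (8).

For the lower bound, consider the body $\{T:\|T\|\le s/(4\Gamma),\ |\hat a\cdot T|\le1/Q'\}$. It satisfies the hypothesis of the flatness theorem. For $\|w'\|_\infty\le Q'$ this follows from (7). For longer $w'$ it holds because, by (a), the body contains the ball of radius $1/Q'$.

Dilate this body by $\Gamma$ and center it at $se+(2\Gamma/Q')\hat a$. It then contains an integer point $T$, and

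$$\|T-se\|\le s/2,\qquad \Gamma/Q'\le\hat a\cdot T\le3\Gamma/Q'.$$

Both $e\cdot T$ and $\hat a\cdot T$ are positive, so $1\le w\cdot T\lesssim1$. Also $g_\omega(T)\ge\frac38s^2-\frac94\rho s^2\ge s^2/4$. This proves the claim.

Only finitely many integer points have $g_\omega>0$, so the supremum is attained. Call the maximizers the *contacts* of $\omega$.

*Step 3: Every certificate contains a contact.* By (8) and the claim, every contact $T$ satisfies

$$\|T\|\le4s,\qquad e\cdot T\gtrsim s,\qquad 1\le w\cdot T\lesssim1.\tag{9}$$

Since $0\le\delta(Q)\,e\cdot T\le4s/t\le1/2$, we get

$$\frac1{2\sqrt nQ}\le\hat a\cdot T\lesssim\frac1Q.\tag{10}$$

Thus $a\cdot T\ge t^2/(2\sqrt n)>8\kappa s^2$, and (1) gives $u_x(T)>0$. The trade is feasible because $4s\le\sqrt{\|a\|}$.

Choose $\lambda\in(0,\lambda_\omega)$ larger than the ratio $g_\omega(T)/(w\cdot T)$ of every non-contact with $w\cdot T\ge1$. Define a quadratic responder $v\in\mathcal F$ by

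$$v(x+T)=\frac{g_\omega(T)-\lambda\,w\cdot T}{1-2\rho}.$$

It strictly benefits from the contacts and rejects every other integer trade with $w\cdot T\ge1$.

Now let $T$ be admissible with $w\cdot T=-k\le0$. By (3), $a\cdot T>0$, so $\delta(Q)\,e\cdot T<-k$ and hence $e\cdot T<-kt$. By (8),

$$g_\omega(T)+\lambda k<-skt+s^2k\le0.$$

This trade is also rejected. For this responder, $x$ is not weakly Pareto optimal, and the only accepted admissible trades are the contacts. Every certificate therefore contains a contact of every $\omega$.

*Step 4: One trade is a contact for few parameters.* Suppose $T$ is a contact of $\omega$. For each $z\in\mathbb Z^n\cap w^\perp$, maximality gives $g_\omega(T+z)\le g_\omega(T)$. The Hessian bound then yields

$$\nabla g_\omega(T)\cdot z\le\|z\|^2.$$

These inequalities say that the projection of $\frac12\nabla g_\omega(T)$ onto $w^\perp$ lies in the Voronoi cell of the lattice $\mathbb Z^n\cap w^\perp$. Since $w$ is primitive, that cell has $(n-1)$-dimensional volume $\|w\|$. Moreover,

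$$\nabla g_\omega(T)=se-T+\big((e\cdot T)I+eT^\top\big)\omega$$

has norm at most $6s$. It is therefore confined to a fixed set of volume $O(sQ)$.

The matrix multiplying $\omega$ has determinant $2(e\cdot T)^n$, which is $\gtrsim s^n$ by (9). So the parameters $\omega$ for which a given $T$ is a contact have volume $O(Q/s^{n-1})=O(1/\nu(Q))$.

The parameter ball has volume $\gtrsim1$. By Step 3, every certificate contains $\gtrsim\nu(Q)$ trades satisfying (10). A single trade satisfies (10) for only $O(1)$ dyadic $Q$. Summing over good $Q$ and using (6) completes the proof. ∎

### C. Proofs of the Corollaries

*Proof of Corollary 1.1.* Let $\alpha$ be the stated ratio. Then

$$\delta_a(Q)=(1+\alpha^2)^{-1/2}\min_{1\le q\le Q}\operatorname{dist}(q\alpha,\mathbb Z).$$

By the best-approximation property of convergents [19], this is $\asymp1/q_{k+1}$ when $q_k\le Q<q_{k+1}$, where $q_{k+1}=\infty$ after the last convergent. In this range,

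$$\nu_a(Q)\asymp\min\left\{q_{k+1}/Q,\sqrt{\|a\|/Q^3}\right\}.$$

Since $q_{k+1}/q_k\asymp c_{k+1}$, the dyadic $Q$ in this range contribute at most a constant times the $k$th term of the stated sum.

Conversely, the dyadic $Q\in[q_k,2q_k)$ has $\delta_a(Q)\lesssim1/q_{k+1}$, so it contributes at least a constant times that term. Each $Q$ is used for $O(1)$ indices because $q_{k+2}\ge2q_k$. Theorem 1 gives the result. ∎

*Proof of Corollary 1.2.* The lower bound on $\operatorname{rej}(x)$ follows from Theorem 1 and (5). The upper bound follows from $\eta_a(Q)\ge\sqrt{Q/\|a\|}$, which is an equality when $\delta_a(1)=0$.

For the average, let constants also depend on $\ell$, and write $\eta_x=\eta_{\nabla u(x)}$. There are $\asymp M^n$ interior states. Summing geometric series gives

$$1+N(\nabla u(x))\asymp1+\sum_{Q,t\text{ dyadic}}\frac{t^{n-1}}Q\,\mathbf 1\{\eta_x(Q)\le1/t\}.\tag{11}$$

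*Upper bound.* Only the $O(\log^2M)$ pairs with $Qt^2\le L$ contribute. If $\eta_x(Q)\le1/t$, then $\nabla u(x)$ lies within distance $L/(t\|w\|)$ of a line $\mathbb Rw$ with $0<\|w\|_\infty\le Q$. This distance is at least $1/\sqrt n$. Gradients at distinct states are at least one unit apart. The number of such states is therefore

$$\lesssim\sum_{0<\|w\|_\infty\le Q}L\left(\frac L{t\|w\|}\right)^{n-1}\lesssim\frac{M^nQ}{t^{n-1}}.$$

Each pair contributes $O(1)$ to the average of (11).

*Lower bound.* The map $\nabla u$ is a bijection of $\mathbb R^n$ with $1$-Lipschitz inverse. The image of the ball of radius $M/8$ about the center of the box therefore contains a ball of radius $M/8$. Inside it, choose a ball $\mathcal B$ of radius $M/32$ at distance at least $M/16$ from the origin. For large $M$, every point of $\mathcal B$ is within $\kappa\sqrt n$ of the gradient at an interior state.

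Take dyadic $Q\le M^{1/8}$ above a large constant, and dyadic $t\in[M^{1/6},M^{1/4}]$. By Möbius inversion, a ball of radius $\asymp Q$ in $[-Q,Q]^n$ contains $\gtrsim Q^n$ primitive vectors. Thus $\gtrsim Q^n$ lines $\mathbb Rw$ with $\|w\|_\infty\le Q$ meet the ball concentric with $\mathcal B$ of half its radius.

Distinct lines of this kind make angles $\gtrsim Q^{-2}$. For a small constant $c$, the tubes of radius $r=cM/(Qt)$ around them are therefore disjoint within $\mathcal B$. Since $r\to\infty$, each tube contains $\gtrsim Mr^{n-1}$ gradients of interior states within $\mathcal B$. All of these states have $\eta_x(Q)\le1/t$, and they number $\gtrsim M^nQ/t^{n-1}$ in total. Each of the $\gtrsim\log^2M$ pairs $(Q,t)$ thus contributes $\gtrsim1$ to the average of (11). ∎

### D. Proof of Theorem 2

We show that at all times either the current state is stable or

$$\operatorname{diam}\Lambda(x)\le t\quad\text{and}\quad4\kappa\max_{T\in\Lambda(x)}u_x(T)\le\Delta.\tag{12}$$

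By (3), condition (12) implies $\Lambda(x)\subseteq K_x(t,\Delta)$. It holds initially by (1), and accepted trades preserve it. A stable state never changes. It remains to check the two halving steps at unstable states. By slackness, every integer point of a lens is a feasible trade.

*Step 1: Halving $\Delta$.* Let $x$ and $y$ be the states before and after Line 4. The accepted probe is some $z_1\in\Lambda(y)$ with $\|z_1\|\ge t/64$. Suppose some $z_2\in\Lambda(y)$ has $u_y(z_2)>\Delta/(8\kappa)$. The midpoint $z$ of $z_1/2$ and $z_2$ then satisfies

$$u_y(z)>\frac\Delta{16\kappa}>\sigma\Delta,\qquad v_y(z)\ge\frac{\|z_1\|^2}{16}>\sigma t^2.$$

Now $y+z-x\in\Lambda(x)\subseteq K_x(t,\Delta)$. Lemma 4 gives a net point satisfying (4), which is impossible. Hence (12) holds with $\Delta/2$.

*Step 2: Halving $t$.* Let $x$ be the state on reaching Line 7, with $a=\nabla u(x)$ and $H=H(x,t)$. If every point of $\Lambda(x)$ has length at most $t/4$, then (12) holds with $t/2$.

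Otherwise, take $z_1\in\Lambda(x)$ with $\|z_1\|>t/4$. We claim that $a\cdot z\le H$ for all $z\in\Lambda(x)$. If the test in Line 3 failed, this follows from $\Delta<H$. If it passed, no probe was accepted, and the claim follows from Lemma 5.

In particular, $H\ge a\cdot z_1>t^2/32>\sigma t^2$, so $t$ is resonant. Thus $\mathcal S(x,t)$ contains every integer point of $\Lambda(x)$, and its sweep ends at a stable state.

*Step 3: Counting offers.* By the invariant, Line 8 ends at a stable state $x^*$. The depth is halved only when $\Delta\ge\sigma t_0^2\ge1$, so there are $O(\log(2+L))$ iterations. Each execution of Line 4, 5, or 8 makes $O(1)$ offers.

Line 7 runs once per scale $t$, at a state $x_t$. Either $x_t=x^*$, or (12) gives $\|x_t-x^*\|\le t$. By Lemma 6, these sweeps cost $O(1+N(\nabla u(x^*)))$ in total. The last assertion of the theorem follows from (5) and Theorem 1. ∎

### E. Proof of Theorem 3

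**Upper bound.** For dyadic $h$, let $X_h$ consist of the states whose coordinates are each a multiple of $h$ or equal to $M$. Call $x$ *$h$-stable* if no $y\in X_h$ has $u(y)>u(x)$ and $v(y)\ge v(x)$.

We claim that there is a constant $C\ge\sqrt n$ such that, at every $h$-stable state $x$, with $a=\nabla u(x)$,

$$a\cdot T\le Ch\|a\|\quad\text{for all feasible }T\in\Lambda(x).\tag{13}$$

This is immediate if $\|T\|\le2\sqrt{\kappa n}\,h$. Otherwise, round each coordinate of $x+T/2$ up or down to the grid, following the sign of the corresponding coordinate of $\nabla v(x+T/2)$. The result $y\in X_h$ is within $\sqrt nh$ of $x+T/2$, and

$$v(y)-v(x)\ge\|T\|^2/8-\kappa nh^2/2\ge0.$$

Hence $u(y)\le u(x)$. By (1),

$$u_x(T/2)\le(\|a\|+\kappa\|T\|/2)\sqrt nh+\kappa nh^2/2\lesssim h\|a\|,$$

where we used $h\le\|T\|\le2\|a\|$. Now (3) proves (13).

The algorithm starts with the least dyadic $h\ge M$, for which (13) holds at every state. It sweeps the trades $T$ with $x+T\in X_{h/2}$ and $a\cdot T\le Ch\|a\|$. By (4) and (13), the resulting state is $(h/2)$-stable. It then halves $h$ and repeats until $h=1$, when the state is stable.

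By (3), the offers in one sweep lie in a cylinder of thickness $Ch$ and radius $\sqrt{2ChL}$. This cylinder contains $O((1+L/h)^{(n-1)/2})$ points of $X_{h/2}-x$. Summing over the $\lceil\log_2M\rceil$ sweeps and using $L\ge M/2$ gives the bound.

**Lower bound.** It suffices to treat $\epsilon>0$. Start at $x_0=(M/2,\dots,M/2)$ and write trades as $(k,T')\in\mathbb Z\times\mathbb Z^{n-1}$. Give $u$ the target $x_0+(M/2,0,\dots,0)$. Then

$$u_{x_0}(k,T')=\tfrac12\left(Mk-k^2-\|T'\|^2\right),$$

so every admissible trade has $k\ge1$.

For each $y\in\mathbb Z^{n-1}$ with $M/8\le\|y\|^2\le M/2$, set $\lambda=(\|y\|^2-1)/2-2\epsilon$. For large $M$, we have $2\epsilon\le\lambda\le M/4$. Give $v$ the target $x_0+(-\lambda,y)$, which lies in the box. Then

$$v_{x_0}(k,T')=2\epsilon-\lambda(k-1)-\tfrac12(k^2-1)-\tfrac12\|T'-y\|^2.$$

An admissible offer is accepted only if $k=1$ and $\|T'-y\|\le2\sqrt\epsilon$. The trade $(1,y)$ gives the responding agent $2\epsilon$ and the offering agent at least $M/4-1/2>\epsilon$. A successful algorithm must therefore obtain an acceptance.

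Draw $y$ uniformly from its $\gtrsim M^{(n-1)/2}$ possible values. Once the algorithm's random choices are fixed, its offers up to the first acceptance follow a fixed sequence. Each is accepted for $O((1+\epsilon)^{(n-1)/2})$ values of $y$. By a union bound, success with probability $1/2$ requires a budget of $\gtrsim(M/(1+\epsilon))^{(n-1)/2}$ offers. ∎
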